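\documentclass[twocolumn,amsmath,amssymb]{revtex4}
\begin{document}

\title{Phase Response Curves of Locked Oscillators Can Be Discontinuous\\ on Sets of Almost Full Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The phase response curve (PRC) of $N$ phase-locked Kuramoto oscillators is an average of the individual PRC, corrected by a multiple of $2\pi/N$ that counts phase slips. We ask how irregular this correction can be. Fix a continuously differentiable individual PRC with nonzero first harmonic and any sufficiently small pulse amplitude. For all sufficiently large $N$ and every $\varepsilon>0$, we construct an open set of natural frequencies, near the locking threshold, with the following property. The locked state is linearly stable, yet all $N$ values of the correction occur arbitrarily close to every point of a set of stimulus phases whose Hausdorff dimension exceeds $1-\varepsilon$.
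\end{abstract}

\maketitle

A synchronized population of cells or chemical oscillators acts as a single clock, and a brief stimulus resets that clock \cite{winfree,kura}. The lasting shift, as a function of the phase at which the stimulus arrives, is the phase response curve (PRC) of the population. One would like to predict it from the PRC of a single oscillator, the coupling, and the locked phases.

For infinitesimal stimuli this can be done by linear theory \cite{kawamura,kori}. For finite stimuli, low-dimensional reductions give formulas for identical or Lorentzian populations \cite{levnajic,hannay}. Ko and Ermentrout \cite{ko} treated finite pulses applied to a finite locked population. They showed that, for odd coupling, the PRC is an average of the individual PRC plus a term that counts phase slips. For two oscillators they determined this term explicitly. For many oscillators they measured it in simulations and explained it qualitatively.

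In this letter we prove that the slip term can be almost as irregular as a function of one variable allows. Its discontinuities can form a set of dimension arbitrarily close to one, near each point of which it takes every possible value. This happens with sinusoidal all-to-all coupling, for pulses as weak as we please, and on open sets of frequencies.

The closest earlier work is that of Mauroy and Mezi\'c \cite{mauroy}. They related phase sensitivity to the dimension of the phaseless set \cite{winfree,guck} and computed fractal examples numerically. Basin boundaries of nearly full dimension have also been observed numerically for twisted states of oscillators with a phase lag \cite{yan}. For the finite Kuramoto model, the separatrices of three oscillators were studied in Ref.~\cite{maistrenko}, and chaos in unlocked populations was reported in Ref.~\cite{popovych}. Our result differs from these in that the dimension bound is proved, and it concerns weak stimulation of a stable locked state.

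Consider the population
\begin{equation}
\dot\theta_i=\omega_i+\frac KN\sum_{j=1}^N H(\theta_j-\theta_i),
\label{model}
\end{equation}
where $K>0$ and $H$ is odd and $2\pi$-periodic. Suppose that it has a fully locked state that is linearly stable, meaning a hyperbolic sink for the phase differences. Write this state as $\theta_i=\Theta+\bar\omega t+\psi_i$, where $\bar\omega$ is the mean frequency and $\Theta$ is the phase of the mean field at $t=0$. At that time a pulse sends $\theta_i$ to $\theta_i+AZ(\theta_i)$.

If the population returns to the locked state, then
\[
\theta_i(t)-\bar\omega t\to\Theta+\psi_i+Z_c(\Theta)+2\pi n_i
\]
with integers $n_i$. This defines the PRC $Z_c$ modulo $2\pi$. The quantity $\sum_i(\theta_i-\bar\omega t)$ is conserved after the pulse, which gives the formula of Ref.~\cite{ko}:
\begin{equation}
Z_c(\Theta)=\frac AN\sum_{i=1}^N Z(\Theta+\psi_i)-\frac{2\pi}Nk(\Theta),
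\label{prc}
\end{equation}
where $k=\sum_in_i$ modulo $N$.

Let $\mathcal B_k$ be the set of stimulus phases after which the population relocks with slip count $k$. These $N$ sets are open and disjoint. We study their common boundary, or Wada set \cite{wada},
\[
\mathcal W=\overline{\mathcal B_0}\cap\overline{\mathcal B_1}\cap\dots\cap\overline{\mathcal B_{N-1}} .
\]

For two oscillators with $H=\sin$, the count changes only when the pulse puts the phase difference on its unstable value. If $Z$ is analytic, this happens at finitely many $\Theta$. Large populations behave very differently.

\medskip
\noindent\textbf{Theorem.} \emph{Let $Z$ be $C^1$ and $2\pi$-periodic, with nonzero first Fourier coefficient. There is $A_0>0$ such that each $A\in(0,A_0]$ has an $N_0$ with the following property. For every $N\ge N_0$, $K>0$ and $\varepsilon>0$ there is a frequency vector $\omega^*\in\mathbb R^N$ such that, for all $\omega$ sufficiently close to $\omega^*$ and all odd $H$ sufficiently $C^1$-close to $\sin$, Eq.~(\ref{model}) has a linearly stable fully locked state for which}
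\begin{equation}
\dim_H\mathcal W>1-\varepsilon .
\label{main}
\end{equation}

The theorem covers the choice $H=\sin$, $Z=-\sin$ of Ref.~\cite{ko}. The constant $1$ is optimal, since $\mathcal W$ lies in a circle. The frequencies must depend on $A$, because a fixed stable population does not slip under sufficiently weak pulses.

Two limits on prediction follow. First, by Eq.~(\ref{prc}), any approximation to $Z_c$ that is continuous at a point of $\mathcal W$ has an error whose upper limit at that point is at least $\pi-\pi/N$. The largest possible phase error is $\pi$.

Second, suppose that the stimulus phase is known only to within $\Delta$. Hausdorff dimension is at most lower box dimension, so for all small $\Delta$ the $\Delta$-neighborhood of $\mathcal W$ has measure at least $\Delta^{\varepsilon}$. Throughout this neighborhood, all $N$ outcomes remain possible. Thus the uncertainty exponent \cite{grebogi} has no positive lower bound over these populations.

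The proof uses three large groups of oscillators and one extra oscillator. We tune the groups so that a saddle next to their locked state has a homoclinic loop. We choose the extra oscillator so that it locks at the locked state but drifts at the saddle. Its drift splits the loop and produces a tangency, near which we find the required set. The tools are Melnikov's integral \cite{melnikov}, the logarithmic return map of a forced loop \cite{afraimovich}, and quadratic rescaling near a tangency \cite{palis}. The main work is to verify their hypotheses when only the frequencies are free. We rescale time so that $K=1$, and we take $H=\sin$ until the perturbation step near the end.

\medskip
Let us first examine three groups of equal size. Oscillators with the same frequency and phase stay together, even during the pulse. We therefore consider
\begin{eqnarray}
\dot\theta_j&=&re_j+\frac13\sum_{i=1}^3\sin(\theta_i-\theta_j),\label{three}\\
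e&=&(1,\sigma,0)-\frac{1+\sigma}3(1,1,1),\nonumber
\end{eqnarray}
with $r>0$ and $0\le\sigma\le1$. We regard this as a flow on the plane $X\in\mathbb R^3/\mathbb R(1,1,1)$, identified with the vectors of zero sum. Phases are not reduced modulo $2\pi$. The flow is the gradient flow of $re\cdot\theta+\frac13\sum_{i<j}\cos(\theta_i-\theta_j)$.

At an equilibrium the mean field has some amplitude $b>0$, and $\sin\psi_j=xe_j$ with $x=r/b$. If all $\cos\psi_j$ are positive, the usual self-consistency equation \cite{kura,mirollo} reads
\[
b(x)=\frac13\sum_j\sqrt{1-x^2e_j^2},\qquad r(x)=xb(x).
\]
Here $r'(0)=1$, $r''<0$ for $x>0$, and $r'\to-\infty$ at the end of the domain. So $r(x)$ has a unique maximum $r_c$, at an interior point $x_c$.

Reversing the sign of some square roots gives a function that is at most $r(x)$ and is strictly smaller at $x_c$. By compactness it stays a fixed distance below $r_c$, uniformly in $\sigma$. Hence, for $r$ slightly below $r_c$, there are exactly two equilibria up to $2\pi$ translations. We call them $S$ (with $x<x_c$) and $P$ (with $x>x_c$). Their amplitudes satisfy $b_S>b_P$.

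The Jacobian
\[
J_{ij}=\tfrac13\cos(\psi_i-\psi_j)-\delta_{ij}\,b\cos\psi_j
\]
is symmetric and has trace $1-3b^2$. Differentiating the equilibrium equation in $x$ gives $J\psi'=-r'e$, where $\psi_j'=e_j/\cos\psi_j$. So at $x_c$ one eigenvalue $\lambda$ on the plane vanishes, and its eigenvector $\xi$ is $\psi'$ minus its mean. Differentiating once more and pairing with $\psi'$ gives
\[
\lambda'(x_c)|\xi|^2=-r''(x_c)\,e\cdot\psi'>0 .
\]
The condition $r'=0$ says that $2\sum\cos\psi_j=\sum1/\cos\psi_j$. The right side is at least $9/\sum\cos\psi_j$, so $b^2\ge1/2$. The other eigenvalue $-\rho$ is therefore at most $-1/2$ at $x_c$.

Thus the threshold is a nondegenerate saddle-node, $S$ is a sink, and $P$ is a saddle. One unstable branch of $P$ runs directly to $S$. We call it the short branch, and we call the other one the long branch. We also record that, at $x_c$,
\begin{equation}
\mathrm{Im}\sum_j\xi_je^{i\psi_j}=x_c\,e\cdot\psi'>0 .
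\label{nonzero}
\end{equation}

At threshold, the pulse displaces the equilibrium by a vector whose inner product with $\xi$ is $A\sum_j\xi_jZ(\Theta+\psi_j)$. As a function of $\Theta$ this has zero mean. By Eq.~(\ref{nonzero}) its first Fourier coefficient is nonzero. It therefore takes positive and negative values of order $A$, uniformly in $\sigma$.

The strong stable manifold is tangent to $\xi^\perp$ and departs from that line by $O(A^2)$ on this scale. So there is $A_0>0$ such that, for $0<A\le A_0$, the curve of kicked states has points on both sides of this manifold. We fix such an $A$.

Choose a large irrational number $\ell>3$. By the implicit function theorem, the condition $\rho/\lambda=\ell$ at $P$ determines $r$ as an analytic function of $\sigma\in[0,1]$, and $r\to r_c$ uniformly as $\ell\to\infty$. From now on $r$ is this function, and $b,\lambda,\rho,\xi$ refer to $P$, with $\xi$ pointing along the long branch.

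Strong stable manifolds vary continuously with parameters. Hence, for $\ell$ large, the curve obtained by kicking $S$ crosses the local stable manifold of $P$, for every $\sigma$. We may also assume that $\lambda<b$ and $\sum_j\xi_je^{i\psi_j}\ne0$.

Next we find a loop. Let $S_1$ and $P_1$ be the translates of $S$ and $P$ in which $\theta_1$ is advanced by $2\pi$. Let $O$ be the set of $\sigma$ for which the long branch of $P$ converges to $S_1$. This set is open in $[0,1]$.

At $\sigma=0$ the branch lies in the invariant line $\theta_2=\theta_3$. There $\phi=\theta_1-\theta_3$ obeys $\dot\phi=r-\sin\phi$, so $0\in O$. At $\sigma=1$ the same equation holds on the line $\theta_1=\theta_2$, and the branch converges to a different translate of $S$. Hence $\sigma_0=\sup O$ lies in $(0,1)$ and is not in $O$.

For $0<\sigma<1$ and $i<j$, the difference $\theta_i-\theta_j$ crosses multiples of $2\pi$ only upward, since its derivative there is $r(e_i-e_j)>0$. So for $\sigma\in O$, and by continuity for $\sigma_0$, the long branch stays in
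\begin{equation}
0\le\theta_1-\theta_2\le4\pi,\qquad0\le\theta_2-\theta_3\le2\pi .
\label{cell}
\end{equation}
At $\sigma_0$ it is a bounded gradient orbit, so it converges to an equilibrium other than $P$. The limit cannot be a sink. A sink would attract the branch for all nearby $\sigma$, so it would have to be $S_1$, contradicting $\sigma_0\notin O$. The only other saddle in the region (\ref{cell}) is $P_1$. Thus the long branch connects $P$ to $P_1$.

Take a short segment parallel to $\xi$ that crosses this connection near $P_1$, and let $\chi$ be the coordinate along it. Let $d(\sigma)$ be the $\chi$ coordinate of the long branch minus that of the stable manifold of $P_1$.

For $\sigma$ near $\sigma_0$, if $d<0$ the orbit goes on to follow the short branch of $P_1$, and $\sigma\in O$. If $d>0$ it follows the long branch of $P_1$ and leaves the region (\ref{cell}). So $O=\{d<0\}$ near $\sigma_0$. Since $d$ is analytic and $\sigma_0=\sup O$, we conclude that \emph{$d$ changes sign at $\sigma_0$}.

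\medskip
We now add the extra oscillator, with phase $\theta_0$ and frequency $\nu$:
\begin{eqnarray}
\dot\theta_j&=&re_j+\sum_{i=1}^3p_i\sin(\theta_i-\theta_j)+m\sin(\theta_0-\theta_j),\nonumber\\
\dot\theta_0&=&\nu+\sum_{i=1}^3p_i\sin(\theta_i-\theta_0).
\label{four}
\end{eqnarray}
This is Eq.~(\ref{model}) when $m=1/N$ and $p_j=N_j/N$, where the group sizes $N_j$ sum to $N-1$. We take sizes that differ by at most one.

For the moment we treat $\alpha=(\sigma,\nu,p,m)$ as a free parameter near $\alpha_0=(\sigma_0,\nu_0,(\frac13,\frac13,\frac13),0)$, where
\[
b<\nu_0<b_S .
\]
The variables are $X$ and $y=\theta_0-\theta_3$. Except when counting slips, we identify objects with their $2\pi$ translates.

At $\alpha_0$ the groups do not feel the extra oscillator. Because $\nu_0<b_S$, there is a hyperbolic sink with $X=S$. Because $\nu_0>b$, the circle $X=P$ is a hyperbolic periodic orbit $\Gamma$, with $\dot y>0$ and frequency $\Omega=(\nu_0^2-b^2)^{1/2}$. Both persist near $\alpha_0$.

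Let $\Sigma$ be the product of our segment with the $y$ circle. The unstable and stable manifolds of $\Gamma$ meet $\Sigma$ in smooth graphs $\chi^u(y;\alpha)$ and $\chi^s(y;\alpha)$. Their difference has the form
\begin{equation}
\chi^u-\chi^s=d(\sigma,p)+mM(y;\alpha),
\label{split}
\end{equation}
where $d(\sigma,p)$ is the splitting for the three groups alone and $M$ is smooth. We write $M(y)$ for $M(y;\alpha_0)$.

To compute $M$, let the loop cross the segment at $t=0$, and let $J(t)$ be the Jacobian of Eq.~(\ref{three}) along it. Let $\eta$ be the zero-sum solution of $\dot\eta=-J(t)\eta$ that is orthogonal to $\dot X$ and has $\eta(0)\cdot\xi=1$. Then $\eta=O(e^{-\rho|t|})$ as $t\to-\infty$, and $e^{\lambda t}\eta$ tends to a nonzero multiple of $\xi$ as $t\to+\infty$.

Consider the orbits on the two manifolds that cross $\Sigma$ at a given $y$. The $m$-derivatives of their $X$ components are bounded on the respective half lines. They solve the variational equation with forcing $\sin(\theta_0-\theta_j)$. Pairing with $\eta$ and integrating gives
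\begin{equation}
M(y)=\mathrm{Im}\int_{-\infty}^\infty g(t)\zeta(t)\,dt,\quad g=\sum_j\eta_je^{-i\theta_j}.
\label{mel}
\end{equation}
Here $\zeta=e^{i\theta_0}$ solves
\begin{equation}
\dot\zeta=i\nu\zeta+\tfrac12(z-\bar z\zeta^2),\qquad z=\tfrac13\sum_je^{i\theta_j(t)},
\label{ric}
\end{equation}
with $\nu=\nu_0$ and with $\zeta(0)$ determined by $y$.

Since $\sum_j\xi_je^{i\psi_j}\neq0$, we have $e^{\lambda t}g\to g_\infty\ne0$ as $t\to+\infty$. After a common rotation, $z=b+O(e^{-\rho t})$ as $t\to+\infty$. As $t\to-\infty$, $z$ tends to a limit of modulus $b$.

We claim that \emph{$M$ is nonconstant for some $\nu_0\in(b,b_S)$}. The loop is not known explicitly, so we prove this by continuing in $\nu$ until a pole appears. For $s$ in the rectangle $0\le\mathrm{Re}\,s<\lambda$, $0<\mathrm{Im}\,s<1$, put
\[
\nu=\sqrt{b^2-s^2},\qquad\beta=(i\nu-s)/b .
\]
The principal root has $\mathrm{Re}\,\nu>0$ and $\mathrm{Im}\,\nu\le0$. It follows that $|i\nu-s|<|i\nu+s|$. The product of these two moduli is $b^2$, so $|\beta|<1$.

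Writing $\zeta=\beta+\tilde\zeta$ turns Eq.~(\ref{ric}) into $\dot{\tilde\zeta}=s\tilde\zeta+F$, where
\[
2F=(z-b)-(\bar z-b)(\beta+\tilde\zeta)^2-b\tilde\zeta^2 .
\]
For large $t$, the equation $\tilde\zeta(t)=-\int_t^\infty e^{s(t-t')}F\,dt'$ is a contraction on a ball in the norm $\sup e^{\rho t}|\tilde\zeta|$, uniformly in $s$. It gives a solution $\zeta=\beta+O(e^{-\rho t})$ that is continuous in $s$ and holomorphic inside the rectangle.

On the unit circle, $d|\zeta|^2/dt=-2\,\mathrm{Im}\,\nu\ge0$. So this solution extends backward, with $|\zeta|<1$ for all $t$. The linearization of Eq.~(\ref{ric}) along it has the solution
\[
D(t)=\exp\Big(st+\int_t^\infty(\bar z\zeta-b\beta)\,dt'\Big).
\]
For $t\ge0$ this equals $e^{st}[1+O(e^{-\rho t})]$.

To bound $D$ for $t\le0$, write $\zeta=\zeta_1/\zeta_2$, where $\zeta_2(0)=1$ and
\[
\frac d{dt}\begin{pmatrix}\zeta_1\\ \zeta_2\end{pmatrix}
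=\frac12\begin{pmatrix}i\nu&z\\ \bar z&-i\nu\end{pmatrix}\begin{pmatrix}\zeta_1\\ \zeta_2\end{pmatrix}.
\]
Then $D(t)=D(0)/\zeta_2^2$. As $t\to-\infty$ the coefficient matrix converges to one with eigenvalues $\pm s/2$, whose real parts are at most $\lambda/2$ in size. Hence $|\zeta_1|+|\zeta_2|\ge C^{-1}e^{-\lambda|t|}$, uniformly in $s$. Since $|\zeta_1|<|\zeta_2|$, we get $|D|=O(e^{2\lambda|t|})$.

Because $\rho>3\lambda$, the function
\[
I(s)=\int_{-\infty}^\infty g(t)D(t)\,dt
\]
is continuous on the rectangle and holomorphic inside it, and the contribution of $t\le0$ is bounded. The contribution of $t\ge0$ gives
\begin{equation}
(\lambda-s)I(s)\to g_\infty\ne0
\label{pole}
\end{equation}
as $s\to\lambda$ along the line $\mathrm{Im}\,s=\lambda-\mathrm{Re}\,s$.

Suppose now that $M$ were constant for every $\nu\in(b,b_S)$. For real $\nu$, the flow of Eq.~(\ref{ric}) consists of M\"obius automorphisms of the unit disk. The integral in Eq.~(\ref{mel}) is then a holomorphic function of $\zeta(0)$ in the disk, continuous up to the boundary. Its imaginary part is constant on the boundary, so the function is constant.

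Its derivative at the solution constructed above is $I(s)/D(0)$, with $s=i(\nu^2-b^2)^{1/2}$. Thus $I$ vanishes on a segment of the imaginary axis. By Schwarz reflection it vanishes identically, contradicting Eq.~(\ref{pole}). This proves the claim, and we fix such a $\nu_0$. Moving the segment along the loop only reparametrizes and rescales $M$.

\medskip
We turn to the motion near $\Gamma$. We use Sternberg's theorem with parameters \cite{sternberg}, in the following form. Consider a $C^\infty$ family of planar diffeomorphisms with a hyperbolic fixed point. Suppose that at one parameter value the multipliers satisfy no relation $\Lambda_i=\Lambda_1^{j_1}\Lambda_2^{j_2}$ with integers $j_1,j_2\ge0$ and $j_1+j_2\ge2$. Then, for nearby parameters, the family is locally linearized by a change of coordinates that is $C^4$ jointly in the point and the parameters.

The return map of $\Gamma$ to $y=0$ has multipliers $e^{2\pi\lambda/\Omega}$ and $e^{-2\pi\rho/\Omega}$ at $\alpha_0$. They are nonresonant because $\rho/\lambda$ is irrational. Carrying the linearization along the flow, with $y$ as time, gives a chart $|u|\le u_0$, $|v|\le v_0$ around $\Gamma$ in which
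\[
\frac{du}{dy}=\frac uc,\qquad\frac{dv}{dy}=-\frac{\ell v}c .
\]
Now $c$ and $\ell>3$ are smooth functions of $\alpha$. At $\alpha_0$ we have $c=\Omega/\lambda$ and $\partial_\nu c>0$.

We take $u>0$ on the long branch. We also make the chart so small that, in it,
\begin{equation}
\mathrm{Re}(ze^{-i\theta_j})\ge c_1>0,\qquad j=1,2,3,
\label{cohesion}
\end{equation}
where $z$ now denotes the mean field of all the oscillators. This is possible because $b\cos\psi_j>0$ at $P$.

Place $\Sigma$ inside the chart, close to $\Gamma$. On it, $u=w\,(\chi-\chi^s)$ with a positive $C^3$ function $w$. Let $w_0(y)$ be the value of $w$ at $\chi=\chi^s$ and $\alpha=\alpha_0$. We can arrange that
\begin{equation}
h(y)=y-c\ln w_0(y)\quad\text{satisfies}\quad h'>0 .
\label{mono}
\end{equation}

Indeed, as $\Sigma$ approaches $\Gamma$, $w_0$ converges in $C^1$ to $w_\Gamma(y)$, the derivative of $u$ along $\xi$ on $\Gamma$. The function $ue^{-y/c}$ is a first integral that vanishes on $\Gamma$, and a displacement along $\xi$ grows as $e^{\lambda t}$. So $w_\Gamma e^{\lambda t-y/c}$ is constant along $\Gamma$. This means that $y-c\ln w_\Gamma=\Omega t+\mathrm{const}$, which has positive derivative in $y$. Equation (\ref{mono}) follows for $\Sigma$ close enough to $\Gamma$.

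We use coordinates $(u,y)$ on $\Sigma$, and $(v,y)$ on the exits $\Sigma^\pm=\{u=\pm u_0\}$. Passage through the chart takes a point of $\Sigma$ to $\Sigma^+$ or $\Sigma^-$, according to the sign of $u$, by
\begin{equation}
L(u,y)=\Big(v(u,y)\Big|\frac u{u_0}\Big|^\ell,\ y+c\ln\Big|\frac{u_0}u\Big|\Big).
\label{pass}
\end{equation}
Travel along the loop gives a $C^4$ map $G=(G_1,G_2)$ from a neighborhood of the circle $v=0$ in $\Sigma^+$ to $\Sigma$. At $\alpha_0$, $\Psi(y)=G_2(0,y)$ is a diffeomorphism of the circle, since it is the flow map between two cross sections of the invariant cylinder over the loop.

By Sard's theorem we can choose $\mu$ with three properties: $\mu+M$ takes both signs, its zeros are simple, and $\mu$ is a regular value of $cM'/h'-M$. Where $\mu+M>0$, define
\[
f=h-c\ln(\mu+M),
\]
with $c=c(\alpha_0)$. On a component of its domain, $f$ tends to $+\infty$ at both ends, so it has a minimum. We have
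\[
f'=\frac{h'}{\mu+M}\Big[\mu-\Big(\frac{cM'}{h'}-M\Big)\Big],
\]
so this minimum is nondegenerate. Let $y_c$ be the corresponding minimum point of $f\circ\Psi$. Put $\Phi=[w_0(\mu+M)]\circ\Psi$, and let $y_0$ be a zero of $\Phi$ with $\Phi'(y_0)>0$.

Now set $m=1/N$ and $p_j=N_j/N$. Since $d$ changes sign at $\sigma_0$, we can choose $\sigma=\sigma_N\to\sigma_0$ such that $d(\sigma_N,p)=\mu/N$. This choice does not involve $\nu$. As $N\to\infty$ and $\nu\to\nu_0$, Eq.~(\ref{split}) gives
\[
NG_1(0,\cdot)\to\Phi,\qquad G_2(0,\cdot)\to\Psi\qquad\text{in }C^2 .
\]

On a short interval around $y_c$, Eq.~(\ref{pass}) then gives, in $C^2$,
\[
L\circ G(0,y)=\big(O(N^{-3}),\ a+f(\Psi(y))+o(1)\big),
\]
where $a=c(\alpha)\ln(Nu_0)$. Let $T=G\circ L\circ G$ be the map that follows the loop twice. Its $u$ component satisfies
\begin{equation}
NT_1(0,y)=\Phi\big(a+f(\Psi(y))\big)+o(1)\quad\text{in }C^2 .
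\label{twice}
\end{equation}

Put $a_*=y_0-f(\Psi(y_c))$. For $a$ near $a_*$ and $y$ near $y_c$, the leading term in Eq.~(\ref{twice}) has positive second derivative. Its minimum is at $y_c$ and has the sign of $a-a_*$. Since $\partial_\nu c>0$, a change of order $1/\ln N$ in $\nu$ sweeps $a$ through a fixed neighborhood of $a_*$ modulo $2\pi$.

Therefore, for each sufficiently large $N$, there is a compact interval of $\nu$ on which the following four statements hold.

(i) The function $T_1(0,\cdot)$ has a nondegenerate local minimum at a point $y_*(\nu)$. Both $y_*$ and the minimum value $\tau(\nu)$ are continuous, and $\tau$ takes both signs.

(ii) The function $G_1(0,\cdot)$ takes both signs.

(iii) Some segment $\{|v|\le v_1,\ y=y^-\}$ of $\Sigma^-$ lies in the basin of one translate of the sink.

(iv) There is an arc of stimulus phases whose kicked states lie in the chart at a fixed later time, with $u$ taking both signs.

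We have just proved (i), and (ii) holds because $\Phi$ takes both signs. Statements (iii) and (iv) are open conditions, so it suffices to check them at $\alpha_0$.

For (iii), take a point near the sink whose $X$ component lies on the short branch, and follow it backward. It crosses $\Sigma^-$ at $v=0$, and the basin is open.

For (iv), recall that the kicked curve crosses the local stable manifold of $P$. Choose a subarc that has its ends on opposite sides and stays very close to that manifold. The flow carries it into the chart without changing the sides.

This determines $N_0$. We fix $N\ge N_0$ for the rest of the argument.

\medskip
Next we magnify the return map $R=L\circ T$ near the tangency in (i). Let $\nu$ approach a zero of $\tau$ through an interval on which $\tau>0$. At the point $(0,y_*)$, put $\kappa=\frac12\partial_y^2T_1>0$ and $\gamma=\partial_yT_2$. Introduce coordinates $(V,Y)$ by
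\[
v=\tau^3V,\quad y=y_*+\tau_1\Big(Y+\frac\gamma2\Big),\quad\tau_1=\frac\tau{c\kappa}.
\]

Fix a small $\delta>0$, to be specified below. The $y$ component of $R(0,y_*)$ is $T_2(0,y_*)+c\ln(u_0/\tau)$, which tends continuously to infinity. So there is a sequence of values of $\nu$, with $\tau\to0$, along which it equals
\[
y_*+\tau_1(2+\delta+\gamma/2-\gamma^2/4)\pmod{2\pi}.
\]
We work along this sequence and drop the multiple of $2\pi$.

Consider the box $\hat B=\{|V|\le1,\ |Y|\le Y_1\}$ with $Y_1=C_1\tau^{-1/2}$. The constant $C_1$ is chosen so that $c\ln(1+C_1^2/c^2\kappa)>3\pi$ for all $\nu$ in our interval. On $\hat B$, Taylor's formula gives
\[
\frac{T_1}\tau=1+\frac{\tau_1}c\Big(Y+\frac\gamma2\Big)^2[1+o(1)]+O(\tau^2).
\]
Hence the image $(V',Y')$ under $R$ satisfies $V'=O(\tau^{\ell-3})$ and
\begin{eqnarray}
Y'&=&2+\delta+\frac{\gamma^2}4+\gamma Y+o(1+|Y|)\nonumber\\
&&-\frac c{\tau_1}\ln\Big\{1+\frac{\tau_1}c\Big(Y+\frac\gamma2\Big)^2[1+o(1)]\Big\}.\quad
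\label{rescaled}
\end{eqnarray}

For bounded $Y$ we also have $c\,\partial_yT_1/T_1=2Y+\gamma+o(1)$. This gives $\partial_YY'=-2Y+o(1)$. Moreover $\partial_VY'=O(\tau)$, and the derivatives of $V'$ tend to zero. Thus
\begin{equation}
R(V,Y)\to(0,\ 2+\delta-Y^2)
\label{quad}
\end{equation}
in $C^1$ on bounded sets.

The map $Q(Y)=2-Y^2$ satisfies $Q^n(-2\cos\vartheta)=-2\cos2^n\vartheta$. Choose $n\ge5$ such that
\[
\frac{n-2}{n+1}>1-\varepsilon .
\]
At least $q=2^{n-2}$ of the intervals $2^{-n}\pi[j+\frac14,j+\frac34]$ lie in $(\pi/3,2\pi/3)$. They give disjoint closed intervals $E_1,\dots,E_q\subset(-1,1)$. The map $Q^n$ sends the ends of each $E_i$ to $-\sqrt2$ and $\sqrt2$, and $|(Q^n)'|\le2^{n+1}/\sqrt3$ on $E_i$.

Put $B=[-1,1]^2$ and $B_i=[-1,1]\times E_i$. We choose $\delta$ small and then $\tau$ small. The following strict inequalities then hold.

(a) On $\hat B$ we have $|V'|<1$.

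(b) On each $B_i$, the derivative of $R^n$ has norm less than $2^{n+1}$, measured in the maximum norm. One $Y$-end of $B_i$ is sent by $R^n$ into $Y<-1$, and the other into $Y>1$.

(c) The map $R^2$ is defined on $B$. It sends the segment $Y=0$ into $Y<-2-2\delta$, and the segment $Y=1$ into $Y>0$.

(d) We have $Y'>0$ when $Y=0$, and $Y'<Y-\delta$ when $-Y_1\le Y\le-2-2\delta$.

(e) We have $\tau_1Y'<-2\pi$ when $Y=-Y_1$.

Here (a) holds because $\ell>3$. Statements (b) and (c) follow from Eq.~(\ref{quad}), as does (d) for bounded $Y$. For the rest of (d), note that the argument of the logarithm in Eq.~(\ref{rescaled}) is bounded on $\hat B$. Hence $Y'\le C(1+|Y|)-c_2Y^2$ there, with $C,c_2>0$ independent of $\tau$. Finally, (e) follows from Eq.~(\ref{rescaled}) and the choice of $C_1$. These choices fix the frequency vector $\omega^*$.

\medskip
We can now return to the PRC. We say that a path crosses $B$ if it lies in $B$ and joins $Y=-1$ to $Y=1$, and similarly for other boxes. Three facts about such paths complete the construction.

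The first is that \emph{the kicked states contain a path that crosses $B$}. By (iv), there is a half-open arc of stimulus phases on which $u>0$, with $u\to0$ at the open end. Along its image in $\Sigma^+$ we have $v\to0$ and $y\to\infty$. So a compact subarc is carried to a path that runs from $Y=-2$ to $Y=2$ within $|V|\le1/2$. A smaller arc gives a path $\Pi(\Theta)$ that crosses $B$. This path is Lipschitz in $\Theta$, because $Z$ is $C^1$ and the travel time is bounded.

The second is that \emph{every path that crosses $B$ has, for each $i$, a subpath in $B_i$ whose image under $R^n$ crosses $B$}. This follows from (a), (b) and the intermediate value theorem.

The third is that \emph{every path that crosses $B$ contains points with all $N$ slip counts}. By (c), the image of a subpath under $R^2$ crosses $-2-2\delta\le Y\le0$. By (d), each further application of $R$ to a suitable subpath lengthens this range by $\delta$, until it reaches $-Y_1\le Y\le0$. By (e), one more application gives a path in $|v|\le\tau^3$ that covers a $y$ interval of length $2\pi$.

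By (ii), and because $\tau$ is small, $G$ sends that path to a path in $\Sigma$ that meets both $u>0$ and $u<-u_1$. Here $u_1>0$ is a fixed small number. Along this path $y$ varies by less than $4\pi$. Fix $u_2\in(0,u_1)$ with
\[
c\ln(u_1/u_2)>2\pi(N+3),
\]
and take a subpath that crosses the strip $-u_1\le u\le-u_2$.

By Eq.~(\ref{pass}), its image in $\Sigma^-$ has $|v|<v_1$, and along it $y$ increases by more than $2\pi(N+1)$. The image therefore meets $N$ consecutive $2\pi$ translates in $y$ of the segment in (iii). All these points relock. From one translate to the next, the extra oscillator makes one more slip and the other oscillators make the same slips. So $k$ takes every value modulo $N$.

\medskip
So far the oscillators within each group have been identical. To remove this restriction, write each phase as its group mean plus a deviation $\varphi_i$. The subspace $\varphi=0$ is invariant. To first order the deviations do not affect the means, and in group $j$ they obey
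\[
\dot\varphi_i=-\mathrm{Re}(ze^{-i\theta_j})\,\varphi_i .
\]
At the sink these decay rates are close to $b_S\cos\psi_j>0$ for large $N$, with $\psi_j$ taken at $S$. So the locked state is linearly stable in the full system.

Extend the sections to the full system by defining them through the group means. At $\varphi=0$ the derivative of $R$ is block diagonal. During one application of $R$, an orbit from $\hat B$ spends a time of order $\ln(1/\tau)$ in the chart and a bounded time outside it. By Eq.~(\ref{cohesion}), the $\varphi$ block has norm less than $1/2$, provided $\tau$ was chosen small enough.

Hence, for small $\delta_1>0$, $R$ maps $\hat B\times\{\|\varphi\|\le\delta_1\}$ into $\|\varphi\|<\delta_1$. Statements (a)--(e) still hold on the thickened boxes.

Besides $R$, the three facts used only four things:
the map from a compact arc of stimulus phases to $\Sigma^+$;
the map $G$;
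the passage from the strip $-u_1\le u\le-u_2$;
and the inclusion of a compact segment in the basin of a hyperbolic sink.
Each of these maps, like $R$, takes a compact set to a transverse section in bounded time, and each required inequality is strict.

After reducing $\delta_1$ if necessary, all these conditions survive a sufficiently small $C^1$ change of the vector field. Thus the three facts hold, for the thickened boxes, for all $\omega$ near $\omega^*$ and all odd $H$ near $\sin$.

\medskip
Finally, we estimate the dimension. The first two facts give nested compact arcs $\mathcal A_{i_1\dots i_j}$ of stimulus phases, indexed by words in $\{1,\dots,q\}$. The first $j$ images of such an arc under $\Pi,\ R^n\circ\Pi,\dots$ lie in $B_{i_1},\dots,B_{i_j}$, and its image under $R^{nj}\circ\Pi$ crosses $B$. By the third fact, every one of these arcs meets every $\mathcal B_k$.

Each infinite word determines a nonempty intersection of nested arcs. Different words give disjoint intersections, so all but countably many of them are single points. Each such point belongs to $\mathcal W$.

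Suppose that the words of $\Theta$ and $\Theta'$ agree in exactly their first $j$ places. Then their images under $R^{nj}\circ\Pi$ lie in different boxes $B_i$, which are a positive distance apart. Their earlier images lie in common convex boxes. So (b) and the Lipschitz bound on $\Pi$ give
\[
|\Theta-\Theta'|\ge c_3\,2^{-(n+1)j}
\]
for a constant $c_3>0$.

Transfer the uniform product measure on words to $\mathcal W$. Any set of diameter less than $c_32^{-(n+1)j}$ then has mass at most $q^{-j}=2^{-(n-2)j}$. The mass distribution principle yields
\[
\dim_H\mathcal W\ge\frac{n-2}{n+1}>1-\varepsilon ,
\]
which is Eq.~(\ref{main}). This completes the proof.

\medskip
To summarize, the decomposition of the PRC into an average and a slip count is exact for every locked population with odd coupling, but the simple description of the slip count for two oscillators does not extend to large populations. For arbitrarily weak pulses there are stable Kuramoto populations, forming open sets, whose $N$ branches share a boundary of dimension as close to one as we wish. The construction does not estimate $N_0$ or the size of these open sets, and it says nothing about typical frequency distributions. The smallest population for which Eq.~(\ref{main}) can hold for every $\varepsilon$ remains to be found.

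\end{document}
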